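\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\scrA}{\mathcal{A}}
\newcommand{\scrF}{\mathcal{F}}
\newcommand{\scrX}{\mathcal{X}}
\newcommand{\setG}{\mathsf{G}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\rint}{relint}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Id}{Id}
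\DeclareMathOperator{\Zer}{Zer}
\DeclareMathOperator{\diag}{diag}

\title{A short convergence proof for mini-batch\\ stochastic three-operator splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a sum of three convex functions, one composed
with a linear map and one accessible only through a stochastic oracle whose
variance need not be uniformly bounded. We give a short proof that the mini-batch
primal-dual method of Franci and Staudigl converges almost surely. Expanding a
square gives a Fej\'er inequality along every sample path. This inequality bounds
its own martingale term from below, so Doob's convergence theorem is enough to
control the noise. Two hypotheses of the original theorem are printed in a weaker
form than its proof uses. We adopt the forms used in that proof, and show by
examples that the statement is false with either printed form.
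\end{abstract}

\section{Introduction}

This paper concerns the convex program
\begin{equation}\label{eq:Opt}
\min_{x\in\R^n}\ f(x)+g(x)+h(Lx),
\end{equation}
in which $L$ is linear, $g$ and $h$ may be nonsmooth, and the smooth term is an
expectation,
\begin{equation}\label{eq:f}
f(x)=\Ex[F(x,\xi)].
\end{equation}
The gradient of $f$ has to be estimated from samples of $\xi$. Franci and Staudigl
\cite{FS} insert a mini-batch estimate into the triangularly preconditioned
primal-dual algorithm (TriPD) of Latafat, Freris and Patrinos \cite{TriPD}, and
call the result STriPD. Their main result \cite[Theorem 1]{FS} is that the iterates
converge almost surely (a.s.) to a primal-dual solution. The step sizes are
constant, and neither the domain nor the variance is assumed bounded.

\subsection{Main contributions and relation to the literature}

The contributions are as follows.
\begin{enumerate}
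\item[(i)] We prove this theorem from textbook convex analysis and Doob's
martingale convergence theorem. The proof consists of one pathwise inequality
(Lemma~\ref{lem:step}), the convergence of its error series
(Lemma~\ref{lem:noise}), and a cluster point argument (Theorem~\ref{thm:main}).
\item[(ii)] The proof works under the step-size condition of the deterministic
method, which is weaker than the condition in \cite{FS}.
\item[(iii)] We correct two hypotheses. Assumption 2 of \cite{FS} asks only that
the batch sizes $N_k$ tend to infinity, but the proof of Theorem 1 there needs
$\sum_k1/N_k<\infty$. Assumption 4 of \cite{FS} lets the standard deviation of the
oracle grow quadratically, but the proof of Lemma 5 there uses linear growth. We
assume what those proofs use, as is customary for mini-batch methods
\cite{IJOT,BMSV}. With either printed hypothesis the theorem is false
(Section~\ref{sec:examples}). Corollary~\ref{cor:local} gives the part that remains
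true under quadratic growth.
\end{enumerate}

The proof in \cite{FS} writes the iteration as a preconditioned resolvent followed
by a correction, using five block matrices and three lemmas from
\cite{TriPD,LP}. It compares the random step with the noise-free step twice, first
to center the error and then to identify cluster points. It also invokes the
Robbins--Siegmund lemma \cite{RS} and the stochastic quasi-Fej\'er theory of
Combettes and Pesquet \cite[Proposition 2.3]{CP}. Alternatively, eliminating one
variable turns STriPD into a stochastic Condat--V\~u iteration \cite{Condat,Vu}.
After a change of metric and a separate boundedness argument, one can then turn to
the stochastic forward-backward theorem of Rosasco, Villa and V\~u
\cite[Theorem 3.2]{RVV}. That theorem again rests on a noise-free step and on
\cite{RS,CP}. In this approach the exceptional null set depends on the reference
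solution, and a countable dense set of solutions is used to remove the
dependence; see \cite[Theorem 2.13]{CCP} for a recent instance.

Our proof needs no resolvent formulation, noise-free step, Robbins--Siegmund lemma
or density argument. We keep the signed error in the inequality rather than
condition it away. This error is affine in the reference solution, so one null set
serves all solutions. We take this idea from Atchad\'e, Fort and Moulines
\cite[Theorem 2]{AFM}, who reduce convergence of the perturbed proximal gradient
method to convergence of three error series. Their stochastic results
\cite[Theorems 4 and 6]{AFM} assume a bounded domain. We avoid that assumption by
observing that the pathwise inequality gives an integrable lower bound for the
martingale involving the iterates. Applying Doob's theorem after a one-sided bound
is also the mechanism behind \cite{RS}, but here no rescaling or stopping is
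required. Finally, Lemma~\ref{lem:step} is a perturbed form of the Fej\'er
inequality in \cite[Theorem II.5]{TriPD}, which we derive directly from the updates.

\subsection{Notation and preliminary results}

We write $\bQ\succ0$ when $\bQ$ is symmetric and positive definite. In that case
$\norm{x}_{\bQ}^2\eqdef\inner{\bQ x,x}$, and $\lambda_{\min}(\bQ)$,
$\lambda_{\max}(\bQ)$ are the extreme eigenvalues. The adjoint of $L$ is $L^*$.

Let $\varphi$ be proper, convex and lower semicontinuous. Its conjugate
$\varphi^*$ has the same properties, and its subdifferential $\partial\varphi$ is
monotone with closed graph. The minimizer $\prox^{\bQ}_{\varphi}(v)$ of
$\varphi+\frac12\norm{\cdot-v}^2_{\bQ}$ is continuous in $v$, and it is the unique
$u$ with $\bQ(v-u)\in\partial\varphi(u)$. See \cite{BC} for these facts.

We use Doob's convergence theorem \cite[Section 4.2]{Durrett} in the following
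form: \emph{a real martingale $(M_t)$ with $\sup_t\Ex[\max(-M_t,0)]<\infty$
converges a.s.\ to a finite limit.} In particular, this covers each coordinate of
a martingale that is bounded in $L^2$.

\section{Stochastic Primal-Dual Algorithm}

The hypotheses on problem \eqref{eq:Opt} are those of \cite{FS}.

\begin{assumption}\label{ass:1}\leavevmode
\begin{enumerate}
\item[(i)] $g:\R^n\to(-\infty,\infty]$ and $h:\R^m\to(-\infty,\infty]$ are proper,
convex and lower semicontinuous.
\item[(ii)] $L:\R^n\to\R^m$ is linear.
\item[(iii)] $f:\R^n\to\R$ is convex and differentiable. For some $\bQ\succ0$ and
$\beta_f>0$, we have
$\norm{\nabla f(x)-\nabla f(x')}_{\bQ^{-1}}\le\beta_f\norm{x-x'}_{\bQ}$ for all
$x,x'$.
\item[(iv)] $f$ has the form \eqref{eq:f}, with $F$ measurable and $\xi$ a random
vector.
\item[(v)] The solution set $\scrX^*$ of \eqref{eq:Opt} is nonempty, and
$Lx\in\rint(\dom h)$ for some $x\in\rint(\dom g)$.
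\end{enumerate}
\end{assumption}

By (iii), the Baillon--Haddad theorem \cite[Corollary 18.17]{BC}, applied with the
inner product $\inner{\bQ\,\cdot,\cdot}$, gives
\begin{equation}\label{eq:BH}
\inner{\nabla f(x)-\nabla f(x'),x-x'}\ge
\tfrac1{\beta_f}\norm{\nabla f(x)-\nabla f(x')}^2_{\bQ^{-1}}
\qquad\text{for all }x,x'.
\end{equation}
As in \cite{FS}, $\Zer(\setG)$ denotes the set of primal-dual solutions, that is,
of pairs $z=(y,x)$ with
\begin{equation}\label{eq:KKT}
Lx\in\partial h^*(y),\qquad -\nabla f(x)-L^*y\in\partial g(x).
\end{equation}
By (v) and the subdifferential calculus \cite[Theorems 23.5, 23.8 and 23.9]{Rock},
$x\in\scrX^*$ if and only if $(y,x)\in\Zer(\setG)$ for some $y$.

\subsection{Step sizes}

Choose a dual step matrix $\Sigma\succ0$ and a primal step matrix $\Gamma\succ0$
such that
\begin{equation}\label{eq:step}
\bD\eqdef\Gamma^{-1}-\tfrac{\beta_f}{2}\bQ-L^*\Sigma L\succ0.
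\end{equation}
This is \cite[Assumption 2]{TriPD}. It follows from the condition
$\lambda_{\min}(\Gamma^{-1}-\frac{\beta_f}{2}\bQ)>\norm{L}^2\lambda_{\max}(\Sigma)$
of \cite{FS}, because $L^*\Sigma L\preceq\norm{L}^2\lambda_{\max}(\Sigma)\Id$. We set
\[
c\eqdef\tfrac12\lambda_{\min}(\bD)>0,\qquad
\norm{(y,x)}^2_{\bS}\eqdef\norm{y}^2_{\Sigma^{-1}}+\norm{x}^2_{\Gamma^{-1}}.
\]

\subsection{Stochastic TriPD}

Let $\scrF_k$ denote the estimate of $\nabla f$ used at iteration $k$.

\begin{algo}[STriPD \cite{FS}]\label{alg}
From a given point $Z_0=(Y_0,X_0)$, compute $Z_{k+1}=(Y_{k+1},X_{k+1})$ by
\begin{align*}
\hat Y_k&=\prox^{\Sigma^{-1}}_{h^*}(Y_k+\Sigma LX_k),\\
X_{k+1}&=\prox^{\Gamma^{-1}}_{g}\bigl(X_k-\Gamma\scrF_k(X_k)-\Gamma L^*\hat Y_k\bigr),\\
Y_{k+1}&=\hat Y_k+\Sigma L(X_{k+1}-X_k).
\end{align*}
\end{algo}

\begin{assumption}\label{ass:batch}
The batch sizes $N_k$ are positive integers with $\sum_k1/N_k<\infty$.
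\end{assumption}

\begin{assumption}\label{ass:oracle}
$\scrF_k(x)=\frac1{N_k}\sum_{i=1}^{N_k}\nabla_xF(x,\xi_k^i)$, where the $\xi_k^i$
are independent copies of $\xi$.
\end{assumption}

Let $\scrA_k$ be the $\sigma$-algebra generated by the samples drawn before
iteration $k$, and let $\Ex_k\eqdef\Ex[\,\cdot\mid\scrA_k]$. Put
\[
w_k\eqdef\scrF_k(X_k)-\nabla f(X_k),\qquad
\sigma(x)^2\eqdef\Ex\norm{\nabla_xF(x,\xi)-\nabla f(x)}^2.
\]
Then $Z_k$ is $\scrA_k$-measurable and $w_k$ is $\scrA_{k+1}$-measurable.

\begin{assumption}\label{ass:noise}
$\Ex_kw_k=0$ for all $k$. There are $x^*\in\scrX^*$ and $\sigma_0,\sigma_1\ge0$
with $\sigma(x)\le\sigma_0+\sigma_1\norm{x-x^*}$ for all $x$.
\end{assumption}

Fix $z^*=(y^*,x^*)\in\Zer(\setG)$ and let $V_k\eqdef1+\norm{Z_k-z^*}^2_{\bS}$. Given
$\scrA_k$, the error $w_k$ is an average of $N_k$ centered i.i.d.\ vectors, so
$\Ex_k\norm{w_k}^2=\sigma(X_k)^2/N_k$. Hence there is a constant $C$ such that
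\begin{equation}\label{eq:noise}
\Ex_kw_k=0,\qquad \Ex_k\norm{w_k}^2\le CV_k/N_k.
\end{equation}
Apart from measurability, this is all we use about the oracle.

\section{Convergence analysis}

Let $p_k\eqdef X_{k+1}-X_k$ and $q_k\eqdef\hat Y_k-Y_k$. The two proximal steps of
Algorithm~\ref{alg} amount to a perturbed form of \eqref{eq:KKT}:
\begin{equation}\label{eq:incl}
LX_k-\Sigma^{-1}q_k\in\partial h^*(\hat Y_k),\qquad
-\nabla f(X_k)-L^*\hat Y_k-w_k-\Gamma^{-1}p_k\in\partial g(X_{k+1}).
\end{equation}
We measure the effect of the noise by
\[
e_k(x)\eqdef c^{-1}\norm{w_k}^2+2\inner{w_k,x-X_k}.
\]
The first lemma involves no probability.

\begin{lemma}\label{lem:step}
Let Assumption~\ref{ass:1} and \eqref{eq:step} hold. On every sample path, for all
$k$ and all $z=(y,x)\in\Zer(\setG)$,
\begin{equation}\label{eq:fejer}
\norm{Z_{k+1}-z}^2_{\bS}+\norm{q_k}^2_{\Sigma^{-1}}+c\norm{p_k}^2
\le\norm{Z_k-z}^2_{\bS}+e_k(x).
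\end{equation}
\end{lemma}

\begin{proof}
Drop the index from $p_k,q_k,w_k$, and put $a=X_{k+1}-x$, $b=\hat Y_k-y$ and
$d=\nabla f(X_k)-\nabla f(x)$. Comparing \eqref{eq:incl} with \eqref{eq:KKT} by
monotonicity gives
\[
\inner{\Sigma^{-1}q+Lp,b}\le\inner{La,b},\qquad
\inner{\Gamma^{-1}p,a}\le-\inner{La,b}-\inner{d+w,a}.
\]
Since $Z_{k+1}-z=(b+\Sigma Lp,\,a)$ and $Z_k-z=(b-q,\,a-p)$, it follows that
\begin{align*}
\norm{Z_{k+1}-z}^2_{\bS}-\norm{Z_k-z}^2_{\bS}
+\norm{q}^2_{\Sigma^{-1}}+\norm{p}^2_{\Gamma^{-1}-L^*\Sigma L}
&=2\inner{\Sigma^{-1}q+Lp,b}+2\inner{\Gamma^{-1}p,a}\\
&\le-2\inner{d+w,a}.
\end{align*}
Now write $a=(X_k-x)+p$. By \eqref{eq:BH} and Young's inequality,
\begin{align*}
-2\inner{d,a}&\le-\tfrac{2}{\beta_f}\norm{d}^2_{\bQ^{-1}}-2\inner{d,p}
\le\tfrac{\beta_f}{2}\norm{p}^2_{\bQ},\\
-2\inner{w,a}&=2\inner{w,x-X_k}-2\inner{w,p}\le e_k(x)+c\norm{p}^2.
\end{align*}
Moved to the left side, the terms in $p$ add up to
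$\norm{p}^2_{\bD}-c\norm{p}^2\ge c\norm{p}^2$.
\end{proof}

The single choice $z=z^*$ in \eqref{eq:fejer} controls the errors at all points
$x$ at once.

\begin{lemma}\label{lem:noise}
Let Assumptions \ref{ass:1}--\ref{ass:noise} and \eqref{eq:step} hold. There is an
event of probability one on which $w_k\to0$ and $\sum_ke_k(x)$ converges for every
$x\in\R^n$.
\end{lemma}

\begin{proof}
By \eqref{eq:fejer},
\begin{equation}\label{eq:V}
V_{k+1}\le V_k+c^{-1}\norm{w_k}^2+2\inner{w_k,x^*-X_k}.
\end{equation}
Suppose $\Ex V_k<\infty$, as is the case for $k=0$. By \eqref{eq:noise}, both $X_k$
and $w_k$ are then square integrable, the last term of \eqref{eq:V} is integrable
with conditional mean zero, and $\Ex V_{k+1}\le(1+\frac{C}{cN_k})\Ex V_k$. By
induction and Assumption~\ref{ass:batch}, $\sup_k\Ex V_k<\infty$. Using
\eqref{eq:noise} again, we see that $W\eqdef\sum_k\norm{w_k}^2$ is integrable. In
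particular, $W<\infty$ and $w_k\to0$ a.s.

Consider the martingales
\[
U_t\eqdef\sum_{k<t}w_k,\qquad M_t\eqdef2\sum_{k<t}\inner{w_k,x^*-X_k}.
\]
The first has orthogonal increments, so $\Ex\norm{U_t}^2\le\Ex W$. For the second,
summing \eqref{eq:V} gives the integrable lower bound $M_t\ge-V_0-W/c$. By Doob's
theorem both converge a.s. The claim follows from the identity
\[
\sum_{k<t}e_k(x)=c^{-1}\sum_{k<t}\norm{w_k}^2+M_t+2\inner{U_t,x-x^*}.\qedhere
\]
\end{proof}

The rest of the argument takes place on one sample path.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:1}--\ref{ass:noise} and condition \eqref{eq:step}, the
iterates $Z_k$ of Algorithm~\ref{alg} converge a.s.\ to a random variable with
values in $\Zer(\setG)$. In particular, $X_k$ converges a.s.\ to a solution of
\eqref{eq:Opt}.
\end{theorem}

\begin{proof}
Fix an outcome in the event of Lemma~\ref{lem:noise}. Summing \eqref{eq:fejer} with
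$z=z^*$ shows that $(Z_k)$ is bounded and that $p_k\to0$ and $q_k\to0$. Take a
subsequence along which $Z_k\to\bar z=(\bar y,\bar x)$. Along it we also have
$\hat Y_k\to\bar y$ and $X_{k+1}\to\bar x$. Since $w_k\to0$, $\nabla f$ is continuous
and the subdifferentials have closed graphs, passing to the limit in
\eqref{eq:incl} gives $\bar z\in\Zer(\setG)$.

We may therefore sum \eqref{eq:fejer} with $z=\bar z$, starting from any index $j$:
\[
\limsup_{t\to\infty}\norm{Z_t-\bar z}^2_{\bS}
\le\norm{Z_j-\bar z}^2_{\bS}+\sum_{k\ge j}e_k(\bar x).
\]
Both terms on the right tend to zero as $j\to\infty$ along the subsequence. Hence
$Z_t\to\bar z$. As an a.s.\ limit of random variables, the limit is a random
variable.
\end{proof}

The next statement covers the bound $\sigma(x)\le\sigma_0+\sigma_1\norm{x-x^*}^2$
printed in \cite{FS}.

\begin{corollary}\label{cor:local}
In Theorem~\ref{thm:main}, replace the growth bound on $\sigma$ by the requirement
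that $\sigma$ be bounded on bounded sets. Then $Z_k$ converges to a point of
$\Zer(\setG)$ a.s.\ on the event $\{\sup_k\norm{X_k}<\infty\}$. If $\dom g$ is
bounded, this event is certain.
\end{corollary}

\begin{proof}
Fix a positive integer $R$. Let $w_k'=w_k$ if $\max_{j\le k}\norm{X_j}\le R$, and
$w_k'=0$ otherwise. Generate $Z_k'=(Y_k',X_k')$ from $Z_0$ by Algorithm~\ref{alg}
with the gradient estimates $\nabla f(X_k')+w_k'$. This process satisfies
\eqref{eq:noise} with $C=\sup_{\norm{x}\le R}\sigma(x)^2$, so by the proof above it
converges a.s.\ to a point of $\Zer(\setG)$. It coincides with $(Z_k)$ on
$\{\sup_k\norm{X_k}\le R\}$. Taking the union over $R$ proves the first claim. The
second holds because $X_k\in\dom g$ for $k\ge1$.
\end{proof}

\section{Distributed Optimization}

The multi-agent case follows from the reformulation in \cite{TriPD,FS}. Agents
placed at the vertices of a finite undirected graph with edge set $E$ solve
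\[
\min_{(x_i)}\ \sum_i\bigl[f_i(x_i)+g_i(x_i)+h_i(L_ix_i)\bigr]
\quad\text{s.t.}\quad A_{ij}x_i+A_{ji}x_j=b_{ij}\quad\text{for }\{i,j\}\in E.
\]
Suppose that the data of agent $i$ satisfy Assumption~\ref{ass:1}(i)--(iv) with
$\beta_i$ and $\bQ_i$. Suppose also that a solution exists, and that some feasible
point has $x_i\in\rint(\dom g_i)$ and $L_ix_i\in\rint(\dom h_i)$ for all $i$.

Take $f=\sum_if_i$ and $g=\sum_ig_i$. Let $Lx$ list the vectors $L_ix_i$ and the
pairs $(A_{ij}x_i,A_{ji}x_j)$. Let $h$ be the separable sum of the $h_i$ and of the
indicator functions of the affine sets $\{(u,v):u+v=b_{ij}\}$. Then
Assumption~\ref{ass:1} holds with $\beta_f=1$ and $\bQ=\diag(\beta_i\bQ_i)$. With
primal steps $\gamma_i>0$, dual steps $s_i>0$ and edge steps $\tau_{ij}>0$, the
matrix $\bD$ is block diagonal, and \eqref{eq:step} becomes
\[
\gamma_i^{-1}\Id\succ\tfrac{\beta_i}{2}\bQ_i+s_iL_i^*L_i
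+\sum_{j:\{i,j\}\in E}\tau_{ij}A_{ij}^*A_{ij}\qquad\text{for every }i.
\]
Each agent can check its own inequality. Under these inequalities and Assumptions
\ref{ass:batch}--\ref{ass:noise}, Theorem~\ref{thm:main} gives a.s.\ convergence of
the resulting synchronous iteration.

\section{Examples}\label{sec:examples}

We show that both corrections to the printed hypotheses of \cite{FS} are needed.
Take $n=m=1$, $g=h=0$, $L=0$ and $\beta_f=\bQ=\Sigma=\Gamma=1$. The step-size
condition of \cite{FS} holds, and the primal update is
$X_{k+1}=X_k-\scrF_k(X_k)$. Write $\bar\xi_k$ for the mean of the $k$th batch.

\begin{example}[$N_k\to\infty$ does not suffice]
Let $F(x,\xi)=\xi x$ with $\xi$ standard normal. Then $f=0$ and $\sigma\equiv1$, so
Assumptions \ref{ass:1}, \ref{ass:oracle} and \ref{ass:noise} hold. Since
$X_{k+1}=X_k-\bar\xi_k$, the variable $X_t$ is normal with variance
$\sum_{k<t}1/N_k$. Whenever Assumption~\ref{ass:batch} fails, for instance when
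$N_k=k+1$, the iterates do not converge even in distribution.
\end{example}

\begin{example}[Quadratic growth of $\sigma$ does not suffice]
Let $F(x,\xi)=x^2/2+\xi x^3/3$, where $\xi=\pm1$ with equal probability, and let
$N_k=3^k$. Then $f(x)=x^2/2$, $x^*=0$ and $\sigma(x)=x^2$. Assumptions
\ref{ass:1}--\ref{ass:oracle} hold and the oracle is unbiased. The update is
$X_{k+1}=-\bar\xi_kX_k^2$, and $|\bar\xi_k|\ge3^{-k}$ because $N_k$ is odd. If
$X_0=3$, induction gives $|X_k|\ge3^{k+1}$ on every sample path.
\end{example}

\section{Conclusions}

Almost sure convergence of STriPD follows from the single inequality
\eqref{eq:fejer}. At a fixed solution, it bounds the second moments and makes the
error series converge. At a cluster point, it forces the whole sequence to
converge. The summability of $1/N_k$ cannot be weakened, and linear growth of the
oracle's standard deviation cannot be replaced by quadratic growth.

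\end{document}
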